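# A BÉZOUT BOUND FOR DOMINANCE CHAINS OF STRONG KKT POINTS IN PIECEWISE POLYNOMIAL MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Without convexity or invexity, one strong Karush-Kuhn-Tucker point may dominate another. We bound the number of times this can be repeated. Consider a problem in $n$ variables whose objective and constraint functions are continuous selections of finitely many polynomials of degree at most $d$, with a closed set constraint described by the same polynomials. Every dominance chain of strong KKT points, taken with the limiting normal cone, has at most $c\,(4d)^n$ members. The explicit factor $c$ is independent of $d$, and is polynomial in $n$ when the numbers of objectives and polynomials are fixed. The order $d^n$ is optimal. The same bound holds for local efficient solutions, without any constraint qualification. For such problems, a positive lower bound on the objective multipliers yields Geoffrion proper efficiency within each of $O(d^n)$ classes. For continuous selections of finitely many $C^\kappa$ functions, without a set constraint, every totally ordered set of strong KKT values has zero $n/\kappa$-dimensional Hausdorff measure.

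*AMS 2020 Subject Classification:* 90C29, 90C46, 49J52, 14P10.

*Key words:* strong KKT multipliers, convexificator, nonsmooth multiobjective programming, proper and isolated efficiencies, Bézout bound, Morse-Sard theorem.

## 1. INTRODUCTION

The strong Karush-Kuhn-Tucker (KKT) conditions for a multiobjective problem require every objective to carry a positive multiplier. Their necessity under constraint qualifications is well studied, for smooth data [14] and in terms of convexificators [9]. Ansari Ardali and Nobakhtian [2] showed that a Mangasarian-Fromovitz condition makes the strong multiplier set nonempty and bounded at local properly efficient and local isolated efficient solutions. They also proved that, under an invexity assumption, a strong KKT point is globally properly efficient. Their Example 3.17 shows that this fails without the assumption.

It is natural to ask how far the strong KKT conditions are from being sufficient when no generalized convexity is available. With one objective there is a classical answer. By Bézout's theorem, a polynomial of degree $d\ge2$ in $n$ variables has at most $(d-1)^n$ critical values, which limits how often one can pass from a stationary point to a better one. Finiteness persists for Clarke critical values of semialgebraic Lipschitz functions [4].

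With $p\ge 2$ objectives the KKT values usually form a continuum. The corresponding quantity is then the *depth*: the largest number of strong KKT points, each of which dominates the next.

For polynomial objectives, Sard-type theorems place the KKT values in a set of dimension at most $p-1$; see, for instance, [12]. This does not control the depth. A chain may follow an arbitrary increasing curve, and such a curve can meet an algebraic hypersurface arbitrarily often. Indeed, if the Pareto order is replaced by the order of a circular cone, a cubic map can have infinite depth (Example 3.13).

Morse theory for several objectives goes back to Smale [22] and Wan [23]. For two generic functions it was developed along increasing curves by Budney and Kaczynski [5]. Related qualitative finiteness statements are Miller's finite resolutions of constructible sheaves with conical microsupport [15], and the decomposition of definable sets of dimension at most two into monotone cells [3]. These works do not bound the depth in terms of the degree.

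In this work we show that the Bézout order $d^n$ survives for any fixed number of objectives. For piecewise polynomial data, we bound the depth of the strong KKT points defined with the limiting normal cone (Theorem 3.7) and the depth of the local efficient solutions (Theorem 3.8). No convexity, genericity, compactness or constraint qualification is assumed. For the same data we derive sufficient conditions, relative to finitely many classes, for efficiency, proper efficiency and isolated efficiency (Corollary 3.11). For finitely smooth data without a set constraint, we obtain a Morse-Sard theorem for the Pareto order (Theorem 3.12).

The main new tool is a Rolle-type lemma. It turns a chain of isolated efficient points in a domain into a chain of critical points, of proportional length, on the boundary. The induction by Rolle's theorem and Jacobians is modelled on Khovanskii [11]. Our use of a Lagrangian is related to Morse theory for max-type functions [1]. The treatment of nearly critical points and of finite smoothness follows ideas of Yomdin [24], and the reduction of dimension is in the spirit of the talweg construction [6].

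Section 2 collects notation and the classical results that we use. Section 3 contains the Rolle lemma, the bounds, their consequences and the examples.

## 2. PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, and $\operatorname{co}$ denotes the convex hull. For $y,y'\in\mathbb R^p$ we write $y\prec y'$ if $y_k\le y_k'$ for all $k$ and $y\ne y'$.

Let $C\subset\mathbb R^n$ be closed. A vector $\zeta$ is a *proximal normal* at $y\in C$ if, for some $c\ge 0$,
$$\langle\zeta,x-y\rangle\le c\|x-y\|^2\qquad\text{for all }x\in C.$$
The *limiting normal cone* $N(C,x)$ consists of the limits of proximal normals at points tending to $x$. Its closed convex hull is the Clarke normal cone $N^c(C,x)$. The two cones coincide if $C$ is convex or, more generally, Clarke regular [20].

Let $\mathcal P$ be a finite family of $C^1$ functions on $\mathbb R^n$. A *continuous selection* of $\mathcal P$ is a continuous function $\varphi$ that agrees at each point with some member of $\mathcal P$. Such a function is locally Lipschitz. We put
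$$\partial^*\varphi(x)=\{\nabla P(x): P\in\mathcal P,\ P(x)=\varphi(x)\}.$$

*Remark 2.1.* Near $x$, only members with $P(x)=\varphi(x)$ can be selected. Hence the upper Dini derivative satisfies $\varphi^+(x;v)\le\max_{\xi\in\partial^*\varphi(x)}\langle\xi,v\rangle$, so $\partial^*\varphi(x)$ is an upper semi-regular convexificator in the sense of [7]. Its convex hull contains the Clarke subdifferential [21, Section 4.3]. Our bounds therefore also apply to multipliers defined by any convexificators contained in the Clarke subdifferential, including the Michel-Penot and Mordukhovich subdifferentials.

Fix $d\ge1$. A polynomial on $\mathbb R^\nu=\mathbb R^n\times\mathbb R^{\nu-n}$ has *weight* $\alpha\in\mathbb N$ if its degree is at most $\alpha d$ in the first group of variables and at most $\alpha$ in the second. Weights add under multiplication and are preserved by differentiation. Affine functions have weight $1$.

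Besides Sard's theorem and Carathéodory's theorem, we use the following facts.

- **Bihomogeneous Bézout theorem** [17]. A system of $\nu$ polynomial equations of weights $\alpha_1,\dots,\alpha_\nu$ has at most $\binom{\nu}{n}d^n\alpha_1\cdots\alpha_\nu$ solutions with nonsingular Jacobian.

- **Parametric transversality** [10]. If a smooth family of maps is transverse to a submanifold, then so is almost every member of the family.

- **Morse's index formula** [19, 13]. Let $X$ be a compact manifold with boundary. Let $L$ be a Morse function on $X$ with no critical point on $\partial X$, such that $L|_{\partial X}$ is also Morse. Then
$$\chi(X)=\sum_{z\in\operatorname{Crit}L}(-1)^{\operatorname{ind}z}+{\sum_{z}}'(-1)^{\operatorname{ind}z}.\tag{2.1}$$
The second sum runs over the critical points of $L|_{\partial X}$ at which $L$ increases inwards, with indices taken on $\partial X$.

We also recall the standard penalty argument.

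LEMMA 2.2. *Let $\varphi$ and $Q\ge0$ be continuous on a compact set $B$ containing a zero of $Q$, and let $y_\tau$ minimize $\varphi+\tau Q$ on $B$. As $\tau\to\infty$, we have $\tau Q(y_\tau)\to0$, and every cluster point of $y_\tau$ minimizes $\varphi$ on $B\cap\{Q=0\}$.*

*Proof.* Let $v$ be the constrained minimum. Since $\varphi(y_\tau)+\tau Q(y_\tau)\le v$, every cluster point satisfies $Q=0$ and $\varphi\le v$. Thus $\varphi(y_\tau)\to v$, and $\tau Q(y_\tau)\to0$ follows. $\square$

## 3. MAIN RESULTS

Let $K=\{1,\dots,p\}$, and let $I,J$ be finite index sets. We consider the problem
$$\text{(P)}\qquad\min\{f(x):x\in\mathbb S\},\qquad \mathbb S=\{x\in C: g_i(x)\le0,\ i\in I,\ \ h_j(x)=0,\ j\in J\},$$
where $f=(f_k)_{k\in K}$.

*Assumption 3.1.* There is a family $\mathcal P$ of at most $s$ polynomials on $\mathbb R^n$, of degree at most $d$ with $d\ge1$, such that all $f_k,g_i,h_j$ are continuous selections of $\mathcal P$. The set $C$ is closed, and membership of $x$ in $C$ depends only on the signs in $\{-,0,+\}$ of the numbers $P(x)$, $P\in\mathcal P$.

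A point $x\in\mathbb S$ is a *strong KKT point* if there is $(\lambda,\mu,\gamma)$ with
$$0\in\sum_{k}\lambda_k\operatorname{co}\partial^*f_k(x)+\sum_{i}\mu_i\operatorname{co}\partial^*g_i(x)+\sum_{j}\gamma_j\operatorname{co}\partial^*h_j(x)+N(C,x),\tag{3.1}$$
$$\lambda_k>0,\qquad\sum_k\lambda_k=1,\qquad\mu_i\ge0,\qquad\mu_ig_i(x)=0.\tag{3.2}$$
It is a *local efficient solution* if no feasible $y$ near $x$ satisfies $f(y)\prec f(x)$. It is a *local isolated efficient solution* with constant $M>0$ if
$$\max_k\,(f_k(y)-f_k(x))\ge M\|y-x\|\qquad\text{for all feasible }y\text{ near }x.$$

*Definition 3.2.* The *depth* of $Z\subset\mathbb S$ is the supremum of the integers $N$ for which there are $x^1,\dots,x^N\in Z$ with $f(x^1)\prec\dots\prec f(x^N)$.

We begin with smooth functions on manifolds.

*Definition 3.3.* Let $(F_k)$ be a finite family of smooth functions on an $m$-dimensional manifold.

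- Points $z^1,\dots,z^N$ form a *strict chain* if $F_k(z^1)<\dots<F_k(z^N)$ for every $k$.
- A point $z$ is *critical* if $0\in\operatorname{co}\{dF_k(z)\}$.
- If the family has $m+1$ members, $z$ is *sharp* if the $dF_k(z)$ have rank $m$ and satisfy a linear relation with all coefficients positive.

Sharp points are local isolated efficient solutions, and sharpness is an open condition. At a sharp point the linear relation is unique up to a factor. Hence the differentials are affinely independent, and they are nonzero if $m\ge1$.

LEMMA 3.4 (Rolle lemma). *Let $D\subset\mathbb R^\nu$ be a compact smooth manifold with boundary, of dimension $m\ge1$. Let $F_0,\dots,F_m$ be smooth functions on $\mathbb R^\nu$ whose restrictions make every point of $D$ sharp. Suppose that $N$ interior points of $D$ form a strict chain.*

*Then there are functions $\tilde F_k$, differing from $F_k$ by affine functions, and a nonempty proper subset $A\subset\{0,\dots,m\}$, such that $(\tilde F_k|_{\partial D})_{k\in A}$ has a strict chain of at least $N/2^{m+1}$ critical points.*

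*Proof.* Let $z^1,\dots,z^N$ be the chain. Choose smooth functions $\psi_k:\mathbb R\to\mathbb R$ with $\psi_k'>0$ and $\psi_k(F_k(z^i))=i$. For $\theta=(a_k,b_k)_{k=0}^m\in(\mathbb R^\nu\times\mathbb R)^{m+1}$, put
$$\tilde F_k(z)=F_k(z)+\langle a_k,z\rangle+b_k,\qquad \varphi_k=\psi_k\circ\tilde F_k .$$
On $X=D\times S^m$, where $S^m\subset\mathbb R^{m+1}$ is the unit sphere, define
$$L(z,u)=\sum_{k=0}^m u_k^2\,\varphi_k(z).$$

*Step 1: all critical points of $L$ have the same index.* For small $\theta$, every point of $D$ is sharp for $(\varphi_k)$. By affine independence, all solutions in $D$ of
$$\varphi_0(z)=\dots=\varphi_m(z)\tag{3.3}$$
are nondegenerate. The points $z^i$ solve (3.3) when $\theta=0$. So for small $\theta$ the system has a finite number $N'\ge N$ of solutions.

The equation $dL=0$ means that
$$\sum_k u_k^2\,d\varphi_k=0\qquad\text{and}\qquad u_k(\varphi_k-L)=0\ \text{ for all }k.$$
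By sharpness, the first condition determines the numbers $u_k^2$ and makes them positive. The second then becomes (3.3). Thus $L$ has exactly $2^{m+1}N'$ critical points.

Near each of them we may use $\lambda_k=u_k^2$, $1\le k\le m$, as coordinates on the sphere. Then $L=\varphi_0+\sum_{k\ge1}\lambda_k(\varphi_k-\varphi_0)$, and the Hessian has the form
$$\begin{pmatrix}H&W^T\\ W&0\end{pmatrix},$$
where $W$ is the invertible matrix with rows $d(\varphi_k-\varphi_0)$. This form on $\mathbb R^{2m}$ is nondegenerate and vanishes on an $m$-dimensional subspace. Its index is therefore $m$.

*Step 2: general position on the boundary.* For nonempty $A\subset\{0,\dots,m\}$, let $\Delta_A$ be the open simplex of positive weights on $A$. Put
$$L_A(z,\lambda)=\sum_{k\in A}\lambda_k\varphi_k(z),\qquad(z,\lambda)\in\partial D\times\Delta_A .$$
We claim that there are arbitrarily small $\theta$ with the following properties.

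1. System (3.3) has no solution on $\partial D$.
2. Every $L_A$ is a Morse function.
3. At each critical point of $L_A$, we have $\varphi_l\ne L_A$ for all $l\notin A$.
4. Distinct critical points of the same $L_A$ have distinct values.

For fixed $z\in\partial D$, the map sending $\theta$ to the values and tangential differentials of all the $\varphi_k$ at $z$ is a submersion. Indeed, affine functions realize arbitrary first jets, and $\psi_k'>0$. Each of
$$(\varphi_k-\varphi_0)_{k\ge1},\qquad dL_A,\qquad(dL_A,\ \varphi_l-L_A)\quad(l\notin A)$$
is a surjective linear function of these jets. By parametric transversality, all three are transverse to zero for almost every $\theta$. For the second expression this is property 2. The first and third have one more equation than unknowns, so they have no zeros. This gives properties 1 and 3.

Consider a point of $\partial X=\partial D\times S^m$ at which $u$ has support $A$. Near it we use the coordinates $z$, $\lambda=\big(u_k^2/\sum_{l\in A}u_l^2\big)_{k\in A}\in\Delta_A$ and $(u_l)_{l\notin A}$. Then
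$$L=L_A(z,\lambda)+\sum_{l\notin A}u_l^2\big(\varphi_l(z)-L_A(z,\lambda)\big).$$
Hence the critical points of $L|_{\partial X}$ with support $A$ correspond, $2^{|A|}$ to one, to those of $L_A$. By properties 2 and 3 they are nondegenerate. Since $\partial X$ is compact, they are finite in number, they depend smoothly on $\theta$, and properties 1–3 persist under small changes of $\theta$.

Two distinct critical points $(z,\lambda)$ and $(z',\lambda')$ of $L_A$ have $z\ne z'$, since otherwise the segment between them would consist of critical points. For $k\in A$, the gradients of their critical values with respect to $(a_k,b_k)$ are positive multiples of $(z,1)$ and $(z',1)$. These gradients differ, so a further small change of $\theta$ gives property 4.

*Step 3: counting.* Let $n_A$ be the number of critical points of $L_A$. By property 1, $L$ has no critical point on $\partial X$, and $n_A=0$ for $A=\{0,\dots,m\}$.

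The function $\varphi_0$ has no critical point in $D$, so (2.1) gives $|\chi(D)|\le n_{\{0\}}$. Therefore $|\chi(X)|\le2n_{\{0\}}$. Now apply (2.1) to $L$. By Step 1 the interior terms all have the same sign, and so
$$2^{m+1}N'\le2n_{\{0\}}+\sum_A2^{|A|}n_A\le2^{m+1}\sum_An_A .$$
Thus $n_A\ge N/2^{m+1}$ for some nonempty proper $A$.

At a critical point of $L_A$ with value $t$, we have $\psi_k(\tilde F_k(z))=t$ for all $k\in A$. Moreover, a positive combination of the $d\tilde F_k$, $k\in A$, vanishes on $T_z\partial D$. By property 4, these $n_A$ points form the required strict chain. $\square$

The next lemma turns nearly critical points into sharp ones. We write $\nabla_M$ for the tangential gradient.

LEMMA 3.5. *Let $M\subset\mathbb R^\nu$ be a smooth manifold of dimension $m\ge1$, let $F_1,\dots,F_r$ be smooth, and let $\varepsilon\ge0$. Suppose that $z^1,\dots,z^N\in M$ satisfy*
$$\|z^i\|\le R,\qquad \operatorname{dist}\big(0,\operatorname{co}\{\nabla_MF_k(z^i)\}\big)\le\varepsilon,\qquad F_k(z^{i+1})-F_k(z^i)>2\sqrt\nu\,\varepsilon R$$
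*for all $i,k$. Then there are $m+1$ functions, each the sum of some $F_k$ and a linear function, for which at least $N/(2\nu r)^{m+1}$ of these points form a strict chain of sharp points.*

*Proof.* Choose $\varepsilon'>\varepsilon$ for which the last inequalities still hold. Consider the $2\nu r$ functions
$$F_k(z)\pm\sqrt\nu\,\varepsilon'z_l,\qquad 1\le k\le r,\quad1\le l\le\nu .$$
The points form a strict chain for this family. The convex hull of the vectors $\pm\sqrt\nu\,\varepsilon'e_l$ contains the ball of radius $\varepsilon'$. So at each $z^i$, the convex hull of the new tangential gradients contains a neighborhood of $0$ in $T_{z^i}M$.

Both properties survive if we add a small linear function to each member. For a generic choice, any $m$ of the tangential gradients at any $z^i$ are linearly independent. By Carathéodory's theorem, each $z^i$ is then sharp for some $m+1$ members. There are at most $(2\nu r)^{m+1}$ such subfamilies, and we take the most frequent one. $\square$

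We can now prove the basic estimate.

THEOREM 3.6. *Let $F_1,\dots,F_r$ be polynomials of degree at most $d$ on $\mathbb R^n$, with $d\ge1$, and let $\varepsilon,R>0$. Suppose that $x^1,\dots,x^N$ satisfy*
$$\|x^i\|\le R,\qquad\operatorname{dist}\big(0,\operatorname{co}\{\nabla F_k(x^i)\}\big)\le\varepsilon,\qquad F_k(x^{i+1})-F_k(x^i)>12\sqrt{n+2r}\;\varepsilon R$$
*for all $i,k$. Then*
$$N\le(2n+4r+2)^{17r^2}(2d)^n .$$

*Proof.* Put $\nu=n+2r$ and $b=2\nu+2$.

*Step 1: reduction to dimension $2r$.* For $\lambda,y\in\mathbb R^r$, define the polynomial of weight $2$
$$\Phi(x,\lambda,y)=\frac{\|\sum_k\lambda_k\nabla F_k(x)\|^2}{\varepsilon^2}+\frac{\|F(x)-y\|^2}{\varepsilon^2R^2}+\frac{\|x\|^2}{R^2}.$$
Let $y^i=F(x^i)$. By hypothesis, there are convex weights $\lambda^i$ with $\Phi(x^i,\lambda^i,y^i)\le2$.

Choose a regular value $a$ of $\nabla_x\Phi:\mathbb R^\nu\to\mathbb R^n$ with $\|a\|\le1/(2R)$. Let $\tilde x^i$ minimize the coercive function $\Phi(\cdot,\lambda^i,y^i)-\langle a,\cdot\rangle$. The value $v=\Phi(\tilde x^i,\lambda^i,y^i)$ satisfies $v\le2+\frac12(1+\sqrt v)$, so $v<4$. Consequently,
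$$\Big\|\sum_k\lambda^i_k\nabla F_k(\tilde x^i)\Big\|<2\varepsilon,\qquad\|F(\tilde x^i)-F(x^i)\|<2\varepsilon R,\qquad\|\tilde x^i\|<2R .$$

The points $z^i=(\tilde x^i,\lambda^i,y^i)$ lie on the $2r$-dimensional manifold $M_{2r}=\{\nabla_x\Phi=a\}$, which is defined by $n$ equations of weight $2$. After rescaling the coordinates $(\lambda,y)$, we may assume $\|z^i\|\le2R$. Regard the $F_k$ as polynomials of weight $1$ on $\mathbb R^\nu$. Their increments along the $z^i$ exceed $8\sqrt\nu\,\varepsilon R$. So the hypotheses of Lemma 3.5 hold with $2\varepsilon$ and $2R$.

*Step 2: lowering the dimension.* Let $1\le m\le2r$. Suppose that $M_m\subset\mathbb R^\nu$ is the zero set of polynomials $H_1,\dots,H_{\nu-m}$ whose gradients are independent at every point of $M_m$. Suppose also that it carries $N_m$ points satisfying the hypotheses of Lemma 3.5 for at most $2r$ polynomials of weight $1$.

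That lemma gives polynomials $G_0,\dots,G_m$ of weight $1$ and a strict chain of at least $N_m/(4\nu r)^{m+1}$ sharp points. Let $E_l$ be the Jacobian determinant of $H_1,\dots,H_{\nu-m}$ and the $G_k$ with $k\ne l$. By Cramer's rule, a point of $M_m$ is sharp exactly when the numbers $(-1)^lE_l$ are nonzero and have the same sign.

Choose $\rho$ larger than the norms of the chain points. Let $U$ be the set of sharp points of $M_m$ with $\|z\|<\rho$, and put
$$E=(\rho^2-\|z\|^2)^2\prod_{l=0}^mE_l^2 .$$
Then $U$ is open and closed in $M_m\cap\{E>0\}$. Choose a regular value $e>0$ of $E|_{M_m}$ that is smaller than the values of $E$ on the chain. Define
$$D=U\cap\{E\ge e\},\qquad M_{m-1}=M_m\cap\{E=e\}.$$
The equations of $M_{m-1}$ again have independent gradients. The set $D$ is a compact manifold with boundary, it contains the chain in its interior, and $\partial D$ is open in $M_{m-1}$.

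Lemma 3.4 gives a strict chain of $N_{m-1}$ critical points on $M_{m-1}$, for at most $m$ polynomials of weight $1$, with
$$N_m\le(8\nu r)^{m+1}N_{m-1}\le b^{2(m+1)}N_{m-1}.\tag{3.4}$$
These points satisfy the hypotheses of Lemma 3.5 with $\varepsilon=0$. So the construction can be repeated until the dimension is zero.

*Step 3: the degrees.* Let $T_m$ be $m$ plus the sum of the weights of the equations of $M_m$. Then $T_m\ge4$ and $T_{2r}=2n+2r\le b$. Each $E_l$ has weight $T_m$, so the new equation has weight
$$4+2(m+1)T_m\le(2m+3)T_m .$$
Since $2m+4\le b$, both this weight and $T_{m-1}$ are at most $bT_m$. The $2r$ added equations therefore have weights at most $b^2,b^3,\dots,b^{2r+1}$. Bézout's theorem gives
$$N_0\le|M_0|\le\binom\nu{2r}d^n\,2^n\,b^{2r^2+3r}\le(2d)^n\,b^{2r^2+5r}.$$
By (3.4), $N\le b^{4r^2+6r}N_0$. Finally, $6r^2+11r\le17r^2$. $\square$

We return to (P), and set
$$\mathcal N(n,p,s,d)=(2n+4r+2)^{18r^2}(4d)^n,\qquad\text{where } r=(p+2)s .$$

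THEOREM 3.7. *Under Assumption 3.1, the set of strong KKT points of (P) has depth at most $\mathcal N(n,p,s,d)$.*

*Proof.* At a strong KKT point $x$, expand the convex hulls in (3.1), discard the zero terms and normalize. This gives
$$\sum_{l=1}^{r'}c_l\nabla P_l(x)+\zeta=0,\qquad c_l>0,\quad\sum_lc_l=1,\quad\zeta\in N(C,x).\tag{3.5}$$
The terms are indexed by a subset of $(K\cup\{+,-\})\times\mathcal P$, so $r'\le r$. An index $(k,P)$ contributes $P_l=P$ with $P(x)=f_k(x)$. An index $(\pm,P)$ contributes $P_l=\pm P$ with $P(x)=0$. Since the multiplier is strong, every $k\in K$ occurs.

Write $\zeta$ as a limit of proximal normals at points of $C$ tending to $x$. After passing to a subsequence, the subfamily $\mathcal Z\subset\mathcal P$ of polynomials vanishing at these points is constant. Label $x$ by $\mathcal Z$ and by the index set in (3.5). There are at most $2^{r+s}$ labels.

Consider a chain $f(x^1)\prec\dots\prec f(x^N)$ of points with the same label. Along it, each $P_l$ is nondecreasing and $S=\sum_lP_l$ is strictly increasing. Choose $\delta\in(0,1/r')$ smaller than all the coefficients $c_l$ at these points, and put
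$$F_l=(1-r'\delta)P_l+\delta S,\qquad c_l'=\frac{c_l-\delta}{1-r'\delta}.$$
The $c_l'$ are convex weights with $\sum_l c_l'F_l=\sum_l c_lP_l$. Hence
$$-\zeta^i\in\operatorname{co}\{\nabla F_l(x^i)\},\qquad F_l(x^{i+1})-F_l(x^i)\ge\delta\|f(x^{i+1})-f(x^i)\|>0.\tag{3.6}$$

It remains to absorb the normal vectors. Let $Q=\sum_{P\in\mathcal Z}P^2$. Let $\zeta'$ be one of the proximal normals approximating $\zeta^i$, with base point $y$ and constant $c$. In a small closed ball $B$ around $y$, every zero of $Q$ gives the members of $\mathcal P$ the same signs as $y$ does, and so belongs to $C$. Therefore $y$ is the only minimizer of
$$\varphi(x)=(c+1)\|x-y\|^2-\langle\zeta',x-y\rangle$$
on $B\cap\{Q=0\}$. By Lemma 2.2, the minimizers $y_\tau$ of $\varphi+\tau Q$ satisfy $y_\tau\to y$ and $\tau Q(y_\tau)\to0$. For large $\tau$ they are interior to $B$, so $\tau\nabla Q(y_\tau)=-\nabla\varphi(y_\tau)\to\zeta'$.

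Let $\varepsilon>0$. For each $i$, first take $(y,\zeta')$ close to $(x^i,\zeta^i)$, and then take one large $\tau$ for all $i$. We obtain points $\tilde x^i$ such that, for every $l$,
$$\|\tilde x^i-x^i\|\le\varepsilon,\qquad|(F_l+\tau Q)(\tilde x^i)-F_l(x^i)|\le\varepsilon,$$
and
$$\operatorname{dist}\big(0,\operatorname{co}\{\nabla(F_l+\tau Q)(\tilde x^i)\}\big)\le\varepsilon .$$
The increments in (3.6) do not depend on $\varepsilon$. So for small $\varepsilon$, Theorem 3.6 applies to the polynomials $F_l+\tau Q$, which have degree at most $2d$. It gives $N\le(2n+4r+2)^{17r^2}(4d)^n$. Multiplying by the number of labels completes the proof. $\square$

Local efficient solutions need not satisfy any KKT condition. Nevertheless, they obey the same bound. In particular, this covers the local properly efficient and local isolated efficient solutions of [2].

THEOREM 3.8. *Under Assumption 3.1, the set of local efficient solutions of (P) has depth at most $\mathcal N(n,p,s,d)$.*

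*Proof.* Label a local efficient solution $x$ by polynomials $P_k\in\mathcal P$ with $P_k(x)=f_k(x)$, $k\in K$, and by the equivalence relation $P(x)=P'(x)$ on $\mathcal P\cup\{0\}$. There are at most $(s+1)^{s+p}$ labels.

For a given label, let $Q$ be the sum of $(P-P')^2$ over all equivalent pairs. Put $V=\{Q=0\}$ and $S=\sum_kP_k$. By continuity of the selections, there is a closed ball $B$ around $x$ such that $V\cap B\subset\mathbb S$ and $f_k=P_k$ on $V\cap B$. We take it so small that no point of $V\cap B$ dominates $x$.

For $\eta>0$, put $F_k=P_k+\eta S$ and
$$\varphi_\eta(y)=\max_k\,(F_k(y)-F_k(x))+\eta\|y-x\|^2 .$$
Let $y_\eta$ be any minimizer of $\varphi_\eta$ on $V\cap B$. Efficiency and the inequality $\varphi_\eta(y_\eta)\le0$ give
$$0\le\max_k\,(P_k(y_\eta)-P_k(x))\le-\eta\big(S(y_\eta)-S(x)+\|y_\eta-x\|^2\big).\tag{3.7}$$
Let $y^*$ be a cluster point of $y_\eta$ as $\eta\to0$. Then $P_k(y^*)\le P_k(x)$ for all $k$, and efficiency forces equality. By (3.7), $y^*=x$. Thus, uniformly over the choice of minimizers,
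$$y_\eta\to x,\qquad\max_k\,(F_k(y_\eta)-F_k(x))=o(\eta).$$

Now take a chain $x^1,\dots,x^N$ with a common label. Let $\beta>0$ be the least increment of $S$ along it, so that each $F_k$ has increments at least $\beta\eta$. Let $\theta>0$ be smaller than the radii of the $N$ balls.

Choose $\eta$ small and then $\tau$ large. By Lemma 2.2, a minimizer $\tilde x^i$ of $\varphi_\eta+\tau Q$ on the ball around $x^i$ satisfies
$$\|\tilde x^i-x^i\|<\theta,\qquad\Big|\max_k\big((F_k+\tau Q)(\tilde x^i)-F_k(x^i)\big)\Big|<\theta\eta .$$
Let $A_i\subset K$ be the set of indices attaining this maximum. Since $\tilde x^i$ is an interior minimizer,
$$\operatorname{dist}\big(0,\operatorname{co}\{\nabla(F_k+\tau Q)(\tilde x^i):k\in A_i\}\big)\le2\theta\eta .$$

At least $N/2^p$ of the points have the same set $A_i=A$. Along them, the polynomials $F_k+\tau Q$, $k\in A$, have increments at least $(\beta-2\theta)\eta$. If $\theta$ was chosen small enough, Theorem 3.6 applies with $\varepsilon=2\theta\eta$. The depth is therefore at most
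$$2^p(s+1)^{s+p}(2n+4p+2)^{17p^2}(4d)^n\le\mathcal N(n,p,s,d).\qquad\square$$

The following example shows that the order $d^n$ is optimal in both theorems, even without constraints.

*Example 3.9.* Let $u$ be a univariate polynomial of degree $d\ge2$, with positive leading coefficient and $d-1$ real critical points having distinct values. Take
$$f_1=\dots=f_p=\sum_{l=1}^nc_l\,u(x_l)$$
with generic $c_l>0$. The strong KKT points have depth $(d-1)^n$, and the local efficient solutions have depth $\lfloor d/2\rfloor^n$.

With several objectives, the scalar bound $(d-1)^n$ can be exceeded. Let $u$ have $d$ simple real roots, and let $\ell$ be a linear function that is injective on the grid $\{u=0\}^n$. Put
$$f_l=\ell+\tau u(x_l)\quad(1\le l\le n),\qquad f_{n+1}=\ell-\tau\sum_lu(x_l).$$
For large $\tau$, the $d^n$ grid points form a strict chain of sharp points. They are both strong KKT points and local isolated efficient solutions.

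*Remark 3.10.* In [2] the multipliers are defined with $N^c(C,x)$. Theorem 3.7 covers them when $C$ is Clarke regular. For other sets $C$ satisfying Assumption 3.1, we obtain only a weaker bound.

Suppose, as in [2], that the Clarke tangent cone at $x$ has nonempty interior. Then $N^c(C,x)$ is pointed, so each of its elements is a sum of $n$ limiting normals [20, Theorem 3.15]. A strong KKT point $x$ for $N^c$ thus gives a strong KKT point $(x,\dots,x)$, in our sense, of the equivalent problem on $C^n$ with linear equations identifying the $n$ copies. Such points have depth $O(d^{n^2})$ for fixed $n,p,s$.

We turn to sufficient conditions. Under Assumption 3.1, conclusions of the kind obtained from invexity in [2, Theorem 3.16] hold within each of finitely many classes.

COROLLARY 3.11. *Suppose that Assumption 3.1 holds.*

(a) *The strong KKT points can be split into at most $\mathcal N(n,p,s,d)$ classes, within each of which no point dominates another. The same holds for the local efficient solutions.*

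(b) *Let $0<\delta<1/p$. The points having a multiplier with all $\lambda_k>\delta$ can be split into at most $\mathcal N(n,p,s+ps^p,d)$ classes such that, for $x,y$ in the same class,*
$$f_l(x)-f_l(y)\le\frac{1-\delta}{\delta}\,\max_k\,(f_k(y)-f_k(x)),\qquad l\in K .$$
*Thus each point is properly efficient in its class in the sense of Geoffrion [8], and the bound on the number of classes does not depend on $\delta$.*

(c) *Let $M>0$. The local isolated efficient solutions with a constant greater than $M$ can be split into at most $\mathcal N(n,p,2s,d)^{2n}$ classes such that, for $x,y$ in the same class,*
$$\max_k\,(f_k(y)-f_k(x))\ge M\|y-x\|_\infty .$$

*Proof.* (a) As in Mirsky's theorem [16], classify each point by the greatest length of a chain ending at it. Points in the same class cannot dominate one another.

(b) Put $f_k^\delta=(1-p\delta)f_k+\delta\sum_lf_l$. Enlarge $\mathcal P$ by the polynomials $(1-p\delta)P_k+\delta\sum_lP_l$, where $k\in K$ and $(P_1,\dots,P_p)\in\mathcal P^p$. If $\xi_l\in\operatorname{co}\partial^*f_l(x)$ for the original family, then
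$$(1-p\delta)\xi_k+\delta\sum_l\xi_l\in\operatorname{co}\partial^*f_k^\delta(x)$$
for the enlarged one. So the points in question are strong KKT points for $f^\delta$, with weights $(\lambda_k-\delta)/(1-p\delta)$.

Apply (a) to $f^\delta$. For $x,y$ in one class, put $w=f(y)-f(x)$. Since $y$ does not dominate $x$ for $f^\delta$,
$$0\le(1-p\delta)\max_kw_k+\delta\sum_kw_k\le(1-\delta)\max_kw_k+\delta w_l ,\qquad l\in K.$$

(c) For each $l\le n$ and $\sigma=\pm1$, these points are local efficient solutions for the objectives $f_k(x)-\sigma Mx_l$, $k\in K$. Take the common refinement of the $2n$ partitions given by (a). For $x,y$ in one class, $\max_k(f_k(y)-f_k(x))\ge\sigma M(y_l-x_l)$ for all $l$ and $\sigma$. $\square$

Since Theorem 3.6 tolerates errors, it also applies beyond polynomial data. For one smooth objective, no constraints and $\kappa=n$, the next result is A. P. Morse's theorem [18].

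THEOREM 3.12. *Let $C=\mathbb R^n$, and let all $f_k,g_i,h_j$ be continuous selections of a finite family of $C^\kappa$ functions, where $\kappa\ge1$ is an integer. Let $Y$ be a set of values of $f$ at strong KKT points that is totally ordered by $\prec$. Then $\mathcal H^{n/\kappa}(Y)=0$.*

*Proof.* For each value, choose a strong KKT point and a relation (3.5), in which now $\zeta=0$. By countable subadditivity, we may assume that the chosen points lie in one unit cube, have the same index set, and have all $c_l>\delta$ for a fixed $\delta\in(0,1/r')$. Then (3.6) holds along every finite chain of these points, with fixed $C^\kappa$ functions $F_l$.

Divide the cube into $t^{-n}$ cubes of side $t$. On each, replace $F_l$ by its Taylor polynomial of degree $\kappa$ at the center. The errors in values and gradients are at most $\omega(t)t^\kappa$ and $\omega(t)t^{\kappa-1}$, where $\omega(t)>0$ is independent of the small cube and tends to $0$ with $t$.

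Apply Theorem 3.6 with the origin at the center, $R=\sqrt n\,t$ and $\varepsilon=\omega(t)t^{\kappa-1}$. Together with (3.6), it gives constants $c_1,c_2$, independent of $t$, with the following property. Among the values coming from one small cube, at most $c_1$ can have mutual distances at least $c_2\omega(t)t^\kappa$.

Hence $Y$ is covered by $c_1t^{-n}$ balls of radius $c_2\omega(t)t^\kappa$. The sum of the $(n/\kappa)$-th powers of these radii is $O(\omega(t)^{n/\kappa})$, which tends to $0$. $\square$

The last example shows that both the positivity of the multipliers and the choice of order matter.

*Example 3.13.* For $f(x)=(x,0)$ on $\mathbb R$, every point satisfies (3.1) with $\lambda=(0,1)$. These points have infinite depth, so Theorem 3.7 fails for ordinary KKT points.

Next, order $\mathbb R^3$ by the cone $\mathcal K=\{(a,b,c):a,c\ge0,\ ac\ge b^2\}$, which is linearly isomorphic to a circular cone. Let
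$$f(t,v)=\Big(t,\ \frac{t^2-v}2,\ \frac{t^3}3-tv\Big).$$
The vector $\lambda=(t^2+v,\,-2t,\,1)$ is orthogonal to both partial derivatives of $f$. For $v>0$ it is strictly positive on $\mathcal K\setminus\{0\}$. Thus every point $(t,1)$ is a strong KKT point for this order. However,
$$f(t+2,1)-f(t-2,1)=4\Big(1,\ t,\ t^2+\frac13\Big)\in\operatorname{int}\mathcal K ,$$
so the points $(4i,1)$, $i\in\mathbb Z$, form an infinite chain.
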